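\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\score}{\mathrm{sc}}

\title{Minimizing Thrown Games in Round Robin Competitions beyond Win-Loss Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A coalition can fix a round robin competition by throwing games. Russell and Walsh showed how to find the fewest games to throw in polynomial time under win-loss scoring, and conjectured that this extends to other scoring models. We show that, unless P${}={}$NP, it extends to no symmetric, strictly competitive model with three or more outcomes, not even to chess scoring. For a coalition of $c$ teams, it is NP-hard to come within a factor $1+\varepsilon$, or within $\varepsilon c$ games, of the minimum, where $\varepsilon>0$ is an absolute constant. Both bounds are tight up to constants when each game divides $n$ points in any integral way. We can then come within $2c$ games of the minimum in time polynomial in $n$ and the number of teams, and within a factor independent of $n$ in polynomial time.
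\end{abstract}

\section{Introduction}

Bartholdi, Tovey and Trick \cite{btt} suggested that computational complexity might protect elections against manipulation. Russell and Walsh \cite{rw} asked whether it protects sporting competitions, where a coalition manipulates by throwing games. Let $S_n$ be the scoring model in which each game divides $n$ points between the two teams in any integral way. Building on Kern and Paulusma \cite{kp}, they decide in polynomial time whether a coalition can make a given team win a round robin under $S_n$. For win-loss scoring, which is $S_1$, they also find the fewest games that must be thrown, using a minimum cost flow. They conjecture that this can be done for other scoring schemes too \cite[Sect.~4.2]{rw}. The first open case is $S_2$, which is chess scoring with the points doubled.

We show that the conjecture fails unless P${}={}$NP. For every symmetric, strictly competitive scoring model with at least three outcomes, it is NP-hard to tell whether a coalition of $c$ teams needs just $c$ games or more than $(1+\varepsilon)c$. The constant $\varepsilon$ does not depend on the model. The main case is $S_n$ with $n\ge2$, where finding some manipulation is easy. For models not equivalent to any $S_n$, Russell and Walsh already state that the existence of a manipulation is NP-complete. We do not use that statement.

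We then show how much of their result survives under $S_n$. In time polynomial in $n$ and the number of teams, we can come within $2c$ games of the minimum. In time polynomial in $\log n$ and the number of teams, we can come within an absolute constant factor. The constant is large and we do not optimize it. A direct use of minimum cost flow can lose a factor of $n-1$.

Brill, Schmidt-Kraepelin and Suksompong \cite{bss} study the number of reversals needed to change the winner of a win-loss tournament. D\"oring and Peters \cite{dp} extend this to weighted tournaments. Their result for Borda's rule shows that, under $S_n$ and with every game open to change, the number of \emph{points} moved can be minimized in polynomial time. We count \emph{games}, so a game costs the same however many points are given up in it. Mattei et al.~\cite{mgkm} and Chaudhary, Molter and Zehavi \cite{cmz} study manipulation when results are uncertain. Here all results are known.

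Counting games gives a flow problem with fixed charges. Even, Kortsarz and Slany \cite{eks} showed that in general directed networks such problems have no constant factor approximation unless NP has quasi-polynomial algorithms. Chen, Li and Liang \cite{cll} obtain a factor of two for transportation problems with uniform fixed charges, by taking a flow supported on a forest. Our networks have capacities, and points may pass through long chains of teams. We control these chains using the fact that every two members of the coalition play each other.

Our reduction adapts the one that Lenstra, Shmoys and Tardos \cite{lst} gave for scheduling. The additive algorithm uses the familiar fact, also exploited in \cite{lst}, that a basic solution has few fractional parts. The constant factor algorithm uses Landau's argument about kings in tournaments \cite{landau} to reach a covering problem on a line. We solve this by extending the rounding method of Chakrabarty, Grant and K\"onemann \cite{cgk}, based on the knapsack cover inequalities of Carr et al.~\cite{cflp}, to items that share a capacity.

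\section{Background}

A \emph{scoring model} is given by rationals $0=\alpha_0<\alpha_1<\dots<\alpha_n=W$. Its outcomes are the pairs $(\alpha_i,\alpha_{n-i})$. This is what we mean by symmetric and strictly competitive: the two sides are treated alike, and a better result for one is a worse result for the other. Taking $\alpha_0=0$ loses nothing, as all teams play equally many games. A team that earns $\alpha_i$ in a game is at \emph{level} $i$ in it. We call level $n$ a \emph{win} and level $0$ a \emph{loss}. The model $S_n$ has $\alpha_i=i$.

We consider single round robins on $m$ teams. The input gives the points $w(u,v)$ that $u$ earns against $v$ in a fair game, a coalition $C$ of $c$ \emph{members}, and a team $p$. The fair score of $u$ is $\score(u)=\sum_v w(u,v)$. A member \emph{throws} a game by moving to any lower level in it. A manipulation is \emph{successful} if no team ends with more points than $p$. As in \cite{rw}, a shared first place counts.

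\begin{definition}
The minimal number of manipulations, $\OPT$, is the least number of games thrown in a successful manipulation. It is $\infty$ if there is none.
\end{definition}

We use some standard facts about linear programs \cite{schrijver}. Incidence matrices of directed graphs are totally unimodular, as are 0/1 matrices whose columns are intervals. A flow polytope with integer data therefore has integral vertices. At a vertex, the arcs that are neither empty nor full form a forest when directions are ignored, since flow could otherwise be pushed both ways round a cycle. For a flow $f$, we write $\partial f(v)$ for the outflow minus the inflow at $v$. The \emph{arcs of $f$} are those with positive flow. Arcs of capacity zero are ignored, and all constants hidden by $O(\cdot)$ are absolute.

\section{Hardness of Minimizing Manipulations}

We first show that the scores in a competition can be prescribed without giving the coalition any new games that it can afford to throw.

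\begin{lemma}\label{pad}
Suppose the results among $N$ core teams are given, and each core team $v$ has an offset $\Delta_v=\sum_{i=1}^n\Delta_{v,i}\alpha_i$ with integers $|\Delta_{v,i}|\le2$. In polynomial time we can add $O(nN)$ teams and complete the results so that, for some $s$, each core team $v$ has score $s+\Delta_v$, and each new team either has score exactly $s$, or has score at most $s$ and wins against every core team.
\end{lemma}

\begin{proof}
Let $Q=n(N+4)$ and
\[
s=(N+2)(\alpha_1+\dots+\alpha_{n-1})+(11Q+1)W.
\]
We add $12Q+1$ \emph{donors} and $6Q+1$ \emph{fillers}. Fillers win against all core teams.

Suppose a core team $v$ is at level $i$ in $t_i\le N$ games within the core. Against the donors, give it $N+2+\Delta_{v,i}-t_i$ games at level $i$ for $0<i<n$, give it $11Q+1+\Delta_{v,n}-t_n$ wins, and let it lose the rest. These numbers are non-negative and sum to at most $12Q+1$. Its score is then $s+\Delta_v$.

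Among the donors use a regular tournament, so that each has $6Q$ wins and $6Q$ losses. Suppose a donor is at level $i$ in $t_i\le N$ games against the core. Against the fillers, give it $N+2-t_i$ games at level $i$ for $0<i<n$, give it $5Q+1-t_n$ wins, and let it lose the rest. These numbers are non-negative and sum to at most $6Q+1$. Its score is then $s$.

Each donor fails to win at most $Q+N\le2Q$ of its games against fillers. Deal these games out to the fillers in cyclic order, one donor after another. There are fewer than twice as many donors as fillers, so each filler gets at most $4Q$ of them. Whatever the results among the fillers, each filler scores at most $(N+4Q+6Q)W\le s$.\qed
\end{proof}

We reduce from three-dimensional matching. An instance consists of disjoint sets $X,Y,Z$ of size $q$ and a set $T\subseteq X\times Y\times Z$ of triples. Petrank \cite{petrank} proved that there is a $\delta>0$ for which it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\delta)q$ disjoint triples, even when each element lies in at most three triples. We may assume that each element lies in at least one.

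\begin{theorem}\label{hard}
There is an absolute constant $\varepsilon>0$ such that, for every fixed scoring model with at least three outcomes, it is NP-hard to distinguish $\OPT=c$ from $\OPT>(1+\varepsilon)c$.
\end{theorem}

\begin{proof}
We have $n\ge2$. Choose a level $\ell$ and amounts $a$ and $g$ by
\[
(\ell,a,g)=
\begin{cases}
(n-1,\ \alpha_{n-1},\ W-\alpha_1)&\text{if }\alpha_{n-1}\ge W/2,\\
(n,\ W-\alpha_1,\ \alpha_{n-1})&\text{otherwise.}
\end{cases}
\]
In both cases $W/2\le a<W$, $0<g<W$ and $\alpha_\ell<2a$. A team at level $\ell$ can give up exactly $a$ points while its opponent gains exactly $g$. It does so by moving to level 0 in the first case and to level 1 in the second. Whenever it gives up at least $a$, its opponent gains at least $g$. Put $B=\max(W,2g)$, so that $B<W+g<2W$.

\emph{Construction.}
The coalition has one \emph{small} member for each element of $X\cup Y$, with offset $a$. For each $z\in Z$ that lies in $d_z$ triples, it has $d_z-1$ \emph{large} members, with offset $W$. Thus $c=q+|T|\le4q$. The other core teams are $p$, with offset $0$, and one team for each triple, with offset $-B$.

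A small member is at level $\ell$ against the triples containing its element. A large member wins against the triples containing its element. Members lose to all other triples and to $p$. Each game between two members has an outcome that minimizes $\alpha_i+\alpha_{n-i}$. Throwing such a game therefore gives the opponent at least as much as the thrower gives up. The remaining core results are arbitrary. We complete the competition by Lemma~\ref{pad}.

The score of $p$ is $s$ and cannot change. A new team either has nothing to gain from a member or would overtake $p$ by gaining anything. So in a successful manipulation, a member throws games only to other members and to triples containing its element. Every member must throw a game, and hence $\OPT\ge c$.

\emph{Completeness.}
Suppose there are $q$ disjoint triples. Each small member gives up $a$ points to its chosen triple. The large members for $z$ each give up $W$ points, one to each of the $d_z-1$ other triples containing $z$. Every member ends on $s$, and every triple gains $2g$ or $W$, which is at most $B$. Hence $\OPT=c$.

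\emph{Soundness.}
Suppose a successful manipulation throws $c+t$ games. The members who throw more than one game throw at most $2t$ in all. Call a member \emph{clean} if it throws exactly one game and that game is against a triple. Let $U$ be the set of the other members.

Suppose a member throws exactly one game, and its opponent is a member $v$. Then $v$ gains at least $a$. So $v$ must give up at least $2a>\alpha_\ell$ if it is small, and more than $W$ if it is large. Hence $v\in U$. It follows that a member who throws only one game does not lower the total score of $U$. This total must fall by at least $|U|W/2$, and each of the at most $2t$ other thrown games lowers it by at most $W$. Therefore $|U|\le4t$.

Let $U$ contain $u_S$ small and $u_L$ large members. A clean large member adds $W$ to the score of its triple, and a clean small member adds at least $g$. As $B<W+g$, a triple used by a clean large member is used by no other clean member. Call the remaining triples \emph{free}. There are $q+u_L$ of them. The $2q-u_S$ clean small members all use free triples, with at most two on each. So at least $q-|U|$ free triples are used by two clean small members, and these triples are disjoint on $X\cup Y$.

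The number of free triples containing $z$ is one more than the number of large members for $z$ in $U$. Deleting at most $u_L$ triples thus makes our triples disjoint on $Z$ as well. At least $q-2|U|\ge q-8t$ remain. If there are at most $(1-\delta)q$ disjoint triples, then $t\ge\delta q/8\ge\delta c/32$. We may take $\varepsilon=\delta/33$.\qed
\end{proof}

A model with two outcomes is $S_1$ up to scaling, and is solved in \cite{rw}. We therefore have a dichotomy.

\begin{corollary}
Unless P${}={}$NP, the minimal number of manipulations under a fixed scoring model can be computed in polynomial time if and only if the model has two outcomes.
\end{corollary}

\section{Approximating within an Additive Error}

From now on the scoring model is $S_n$. A manipulation is then an integral flow of points, with $0\le f(u,v)\le w(u,v)$ on the arcs that leave members. Team $v$ ends with $\score(v)-\partial f(v)$ points. Opposite flows cancel, so the number of games thrown is at most the number of arcs of $f$. We call $\sum_e f(e)/w(e)$ the \emph{linear cost} of $f$. It never exceeds the number of arcs of $f$.

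Theorem~\ref{hard} rules out an error of $\varepsilon c$ games. This is the right order.

\begin{theorem}\label{additive}
Under $S_n$, if a successful manipulation exists, then one that throws at most $\OPT+2c$ games can be found in time polynomial in $m$ and $n$.
\end{theorem}

\begin{proof}
We try each final score $s\le n(m-1)$ for $p$ and keep the best answer. Consider the value of $s$ attained by an optimal manipulation. We require $\partial f(v)\ge\score(v)-s$ for every team $v$, with equality for $p$.

A \emph{pattern} for a non-member $j$ is an integer vector $(f(u,j))_{u\in C}$ that respects the capacities and meets the requirement of $j$. Its cost is its number of non-zero entries. Consider the linear program that chooses a probability distribution on the patterns of each non-member and a fractional flow between the members. The members' requirements must hold in expectation. The objective is the expected cost of the patterns plus the linear cost of the flow between members. Its minimum is at most $\OPT$.

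The patterns of $j$ correspond to paths in an acyclic graph whose nodes record how many members have been considered and how many points they have given to $j$. Representing each distribution by a unit flow in this graph gives a program of size polynomial in $m$ and $n$. We solve it and decompose the unit flows into polynomially many paths.

Now fix the flow between members, allow only the patterns just found, and take a basic optimal solution. Apart from non-negativity, there is one constraint for each team. So at most $m$ patterns have positive probability. Each of the $m-c$ non-members uses at least one, and hence at most $c$ of them use more than one. Fix the pattern of every non-member that uses just one.

The arcs not covered by these fixed patterns, including those between members, involve at most $2c$ teams. The expected values on these arcs form a feasible flow whose linear cost is at most their share of the objective. Replace it by a vertex of the flow polytope on these arcs with least linear cost. This flow is integral. Each full arc contributes one to its linear cost, and its other arcs form a forest on at most $2c$ teams. The total number of arcs is therefore at most $\OPT+2c$.\qed
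\end{proof}

This says little when $\OPT$ is much smaller than $c$. In that case, minimizing the linear cost can give a poor answer.

\begin{example}\label{chain}
Let $n\ge3$ and $C=\{v_1,\dots,v_{n-1}\}$. Each $v_i$ wins against $v_{i+1}$, and every other game between members is won by the later one. Team $v_1$ is one point ahead of $p$, the other members are level with $p$, and a non-member $j$ is one point behind. Members lose to $p$ and to $j$, except that $w(v_1,j)=1$ and $w(v_{n-1},j)=n$. Complete the competition by Lemma~\ref{pad}. Throwing the game between $v_1$ and $j$ suffices. However, passing the point along $v_1,\dots,v_{n-1},j$ has linear cost only $(n-1)/n$, and it throws $n-1$ games.
\end{example}

\section{Approximating within a Constant Factor}

Long paths carrying few points, as in Example~\ref{chain}, turn out to be the only obstacle. We will order the members so that a small amount can be moved downwards in at most two games. It then remains to provide enough upward capacity across each position in the order. We solve this covering problem first.

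\subsection{Covering Positions on a Line}

The positions are $1,\dots,c$. The first lemma is the grouping step of \cite{cgk}, in the form that we need.

\begin{lemma}\label{round}
Suppose each item $e$ has an interval $I_e$ of positions, a weight $y_e\in[0,1]$ and a size $\sigma_e>0$, and all ratios of sizes are powers of two. In polynomial time we can find a set $Z$ of at most $\sum_e y_e$ items, all of positive weight, such that for every position $h$ and every $R>0$,
\[
\sum_{e\in Z:\ h\in I_e,\ \sigma_e\le R}\sigma_e\ \ge\ \sum_{e:\ h\in I_e,\ \sigma_e\le R}\sigma_ey_e\ -\ 2R .
\]
\end{lemma}

\begin{proof}
Discard the items of weight zero and treat each size separately. Among the items of that size, choose as few as possible so that each $h$ lies in at least $\lfloor\sum_{e:\,h\in I_e}y_e\rfloor$ chosen intervals. The matrix of this problem is totally unimodular and $y$ is a fractional solution, which bounds the number chosen. At each position we lose less than one item of each size. The distinct sizes not exceeding $R$ sum to at most $2R$.\qed
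\end{proof}

In the \emph{grouped covering problem}, each position $h$ has a demand $D(h)$. Each item $e$ has a start position $l_e$ and a size $a_e>0$. The items are partitioned into groups, and group $j$ has a \emph{ceiling} $\kappa_j(h)\ge0$ that is non-increasing in $h$. All data are integers. A set $F$ of items is a \emph{cover} if, for every $h$,
\begin{equation}\label{cover}
\sum_j\min\Bigl(\kappa_j(h),\ \sum_{e\in F\text{ in group }j,\ l_e\le h}a_e\Bigr)\ \ge\ D(h).
\end{equation}
A group is \emph{plain} if its ceiling takes at most one positive value.

\begin{lemma}\label{group}
If there is a cover with at most $k$ items and at most $q$ groups are not plain, then a cover with at most $60k+q$ items can be found in polynomial time.
\end{lemma}

\begin{proof}
We may assume that $k$ is known, by trying all values. In a plain group, reduce any size above the largest value of the ceiling to that value, and discard items whose size becomes zero. This does not affect (\ref{cover}).

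Let $P$ be the convex hull of the incidence vectors of covers with at most $k$ items. We give a procedure that takes a vector $x$ and returns either a cover of the required size or an inequality separating $x$ from $P$. As $P$ is a non-empty 0/1 polytope, the ellipsoid method \cite{gls} reaches the first outcome within polynomially many calls. We may assume that $0\le x_e\le1$ and $\sum_ex_e\le k$, since otherwise we have a separating inequality.

\emph{Closing groups.}
Select the items in $A=\{e:x_e\ge1/12\}$. Put $y_e=12x_e<1$ for $e\notin A$, and let $Y=\sum_{e\notin A}y_e$. Among the items of group $j$ that start at or before $h$, let $A_j(h)$ be the total size of those in $A$, and let $E_j(h)$ be the set of the others. The function $\rho_j(h)=\max(0,\kappa_j(h)-A_j(h))$ is non-increasing. Let $h_j$ be the first $h$ for which
\[
a_e>\rho_j(h)\text{ for some }e\in E_j(h),\qquad\text{or}\qquad\sum_{e\in E_j(h)}a_ey_e\ge\rho_j(h).
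\]
Put $h_j=c+1$ if there is no such $h$.

If $h_j\le c$, we select items of $E_j(h_j)$ with total size at least $\rho_j(h_j)$. None are needed if $\rho_j(h_j)=0$. Otherwise, if the first condition holds, one item suffices. In that case the group meets $A$ or is not plain, so this happens at most $|A|+q$ times. In the remaining case only the second condition holds. Then $Y_j=\sum_{e\in E_j(h_j)}y_e$ is at least 1, and the $\lceil Y_j\rceil\le2Y_j$ largest items suffice. We have selected at most $|A|+q+2Y$ further items, and group $j$ now contributes its full ceiling at every $h\ge h_j$.

\emph{The remaining demand.}
From now on, the only items of group $j$ that we consider are those $e\notin A$ with $l_e<h_j$. Give each the interval $I_e=[l_e,h_j-1]$. If there are any, put $\bar\rho_j=\rho_j(h_j-1)$. By the choice of $h_j$, they satisfy
\begin{equation}\label{small}
a_e\le\bar\rho_j\qquad\text{and}\qquad\sum_{e\text{ in group }j}a_ey_e<\bar\rho_j .
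\end{equation}
For $h<h_j$, the items of group $j$ in $A$ contribute $A_j(h)$, and further items count in full up to a total of $\rho_j(h)\ge\bar\rho_j$. It is thus enough to add a contribution of
\[
R(h)=D(h)-\sum_{j:\,h_j\le h}\kappa_j(h)-\sum_{j:\,h_j>h}A_j(h)
\]
at each $h$ with $R(h)>0$. At such an $h$, every cover contains items with $h\in I_e$ of total size at least $R(h)$. So
\begin{equation}\label{kc}
\sum_{e:\,h\in I_e}\min(a_e,R(h))\,x_e\ \ge\ R(h)
\end{equation}
is valid for $P$. If $x$ violates it for some $h$, we return it.

\emph{Rounding.}
Otherwise, let $\sigma_e$ be $a_e$ rounded down to a power of two. Among the items with the same group and the same $\sigma_e$, move the weight $y$ to those that start earliest, filling each to weight 1 in turn. Call the result $y'$. The intervals in a group share their right end, so (\ref{kc}) gives
\begin{equation}\label{six}
\sum_{e:\,h\in I_e}\min(\sigma_e,R(h))\,y'_e\ \ge\ 6R(h).
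\end{equation}
Each group has at most one item of each rounded size with $0<y'_e<1$. By (\ref{small}), the items of group $j$ with $y'_e>0$ therefore have total rounded size at most $\bar\rho_j+2\bar\rho_j$. Hence any set of items with $y'_e>0$ and $h\in I_e$ adds at least a third of its total rounded size at $h$.

Call an item \emph{large for $h$} if $h\in I_e$ and $\sigma_e>R(h)$. Select the set $Z$ given by Lemma~\ref{round} for $y'$, which has at most $Y$ items. Suppose the items that are large for $h$ have total weight below 1. By (\ref{six}), the other items with $h\in I_e$ have $\sum\sigma_ey'_e\ge5R(h)$. So $Z$ has rounded size at least $3R(h)$ at $h$, and adds at least $R(h)$.

At each remaining position with $R(h)>0$, the large items have weight at least 1, and by (\ref{small}) any one of them suffices. Repeatedly pick such a position $h$ for which no large item has been selected, with $R(h)$ as great as possible. Among the items large for $h$, select one reaching furthest left and one reaching furthest right. No item is large both for $h$ and for a position $h'$ picked later. If it were, one of the two selected intervals would contain $h'$, and its item would be large for $h'$ since $R(h')\le R(h)$. So at most $Y$ positions are picked and at most $2Y$ items are selected.

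We obtain a cover with at most $2|A|+q+5Y\le60\sum_ex_e+q\le60k+q$ items.\qed
\end{proof}

\subsection{Routing Points through the Coalition}

A \emph{transfer network} has $c$ members, each with a supply $b(v)\ge0$, and some \emph{sinks}, each with room $r(j)\ge0$. Arcs leave members only. Their capacities satisfy $w(u,v)+w(v,u)=n$ for every two members, and are arbitrary on arcs into sinks. All data are integers. A flow within the capacities is \emph{valid} if $\partial f(v)\ge b(v)$ at every member and each sink $j$ receives at most $r(j)$.

\begin{lemma}\label{route}
If a transfer network has a valid flow, and $k$ is the least number of arcs in one, then an integral valid flow with $O(k)$ arcs can be found in polynomial time.
\end{lemma}

\begin{proof}
Assume $k\ge1$, and let $f^*$ be a valid flow with $k$ arcs. By removing flow along paths from members to sinks, we may assume $\partial f^*(v)=b(v)$ at every member. It suffices to find a fractional valid flow with $O(k)$ arcs, as we can then compute an integral one within the same arcs. Put $\theta=n/22$.

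\emph{Step 1: isolating the thin paths.}
For this step only, add a node $t$ and arcs $(j,t)$ of capacity $r(j)$. Among the flows that carry exactly the supplies to $t$, let $f$ be a vertex of least linear cost. Extending $f^*$ to $t$ shows that this cost is at most $2k$. So $f$ has at most $2k$ full arcs, and its other arcs form a forest.

Mark $t$, the ends of the full arcs, and the members with positive supply, of which there are at most $k$. By flow conservation, every leaf of the forest is marked. Mark also its nodes of degree at least three, which are no more numerous than the leaves. The marked nodes cut the forest into $O(k)$ segments. By conservation, each is a directed path carrying a constant amount. Only its last interior node can be a sink. So its interior members form a subpath, its \emph{middle}, which omits at most three of its arcs.

Let $P_1,P_2,\dots$ be the middles that carry amounts $\lambda_1,\lambda_2,\dots$ less than $\theta$. They are node-disjoint, there are $O(k)$ of them, and
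\begin{equation}\label{thin}
\sum_i\sum_{e\in P_i}\lambda_i/w(e)\le2k .
\end{equation}
Let $f_0$ be $f$ with the flow on these paths removed and $t$ deleted. Each arc of any other middle contributes at least $\theta/n=1/22$ to the linear cost. Hence $f_0$ has $O(k)$ arcs.

\emph{Step 2: ordering the members.}
Define residual capacities
\[
w_0(u,v)=w(u,v)-f_0(u,v)+f_0(v,u)
\]
for all ordered pairs, where $w$ and $f_0$ are zero on missing arcs. Only $O(k)$ residual arcs leave sinks. Let $r_0(j)$ be the room that $f_0$ leaves at sink $j$, and let $d(v)=b(v)-\partial f_0(v)$. Then $|d(v)|\le\theta$, and $d$ is non-zero only at the ends of the paths $P_i$.

A \emph{completion} is a flow $g$ within the capacities $w_0$ that has $\partial g(v)\ge d(v)$ at each member and net inflow at most $r_0(j)$ at each sink. Adding a completion to $f_0$ and cancelling opposite flows gives a valid flow. We therefore seek a completion with $O(k)$ arcs. One exists, namely the net difference $g^*$ between $f^*$ and $f_0$.

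We still have $w_0(u,v)+w_0(v,u)=n$ for members. Form a tournament $H$ by directing each pair of members along an arc with $w_0\ge n/2$. Number the members $1,\dots,c$ in non-decreasing order of out-degree in $H$. If $u>v$, then $H$ has a path of length at most two from $u$ to $v$. Otherwise $v$ would have an arc to $u$ and to every out-neighbour of $u$, and so would have the greater out-degree.

A \emph{hop} is a residual path of the form $u\to v$, $u\to j\to v$ or $u\to j$, where $u<v$ are members and $j$ is a sink. The first two forms \emph{cross} the positions $h$ with $u\le h<v$, and the third crosses all $h\ge u$. Let $D(h)=\sum_{v\le h}d(v)$. In the next two steps we put flow on hops so that at least $D(h)$ crosses each $h$, while at most $3\theta$ starts and at most $3\theta$ ends at any one member.

\emph{Step 3: meeting all but $2\theta$ of each demand.}
Consider the arcs $e=(u,v)$ with $u<v$ that lie on some $P_i$. The paths carry at least $D(h)$ across each $h$ on these arcs. Let $\sigma_e$ be the largest of $\theta,\theta/2,\theta/4,\dots$ that is at most $w(e)$, and put $y_e=\lambda_i/\sigma_e$. Since $\sigma_e\ge w(e)/22$, we have $\sum_ey_e\le44k$ by (\ref{thin}).

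If $y_e\ge1$, put $\lambda_i$ on the hop $e$. Apply Lemma~\ref{round} to the other arcs, with $I_e=[u,v-1]$ and $R=\theta$, and put $\sigma_e$ on each chosen arc. Call all these the \emph{first hops}. There are at most $44k$ of them, and they carry at least $D(h)-2\theta$ across each $h$. They respect the residual capacities because $f_0(e)=0$ on the paths. As the paths are disjoint, at most $\theta$ starts and at most $\theta$ ends at any member.

\emph{Step 4: meeting the rest.}
We form a grouped covering problem with demands $D(h)$. A residual arc $(u,v)$ between members with $u<v$ is an item with start $u$ and size $w_0(u,v)$. It is alone in its group, whose ceiling is $w_0(u,v)$ for $h<v$ and zero for $h\ge v$. The residual arcs $(u,j)$ into a sink $j$ form one group. They have starts $u$ and sizes $w_0(u,j)$, and the ceiling is
\[
\kappa_j(h)=r_0(j)+\sum_{v>h}w_0(j,v).
\]
A group is plain unless it belongs to a sink used by $f_0$, so all but $O(k)$ groups are plain.

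The items used by $g^*$ form a cover. Indeed, the net flow of $g^*$ out of $\{1,\dots,h\}$ is at least $D(h)$. The part that goes to higher members uses items that cross $h$. The net part that goes to a sink $j$ is at most the total size of the items $(u,j)$ used with $u\le h$. It is also at most $\kappa_j(h)$, since it must stay at $j$ or leave for a member above $h$. Lemma~\ref{group} therefore gives a cover $F$ with $O(k)$ items.

We turn $F$ into \emph{second hops}. On each arc of $F$ between members, use all the capacity that the first hops leave. For a sink $j$, make two lists of units of capacity. The first holds those of the arcs $(u,j)\in F$ in increasing order of $u$. The second holds the $r_0(j)$ units of room, followed by those of the arcs $(j,v)$ in decreasing order of $v$. Pair the $i$th units of the two lists for every $i$ that occurs in both, and keep the pairs that form hops. A unit of room gives a hop that ends at $j$. Runs of equal pairs can be handled together, so this takes polynomial time.

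The units that enter from members $u\le h$ form an initial part of the first list. Those that stay at $j$ or leave for members $v>h$ form an initial part of the second, of length $\kappa_j(h)$. So the amount crossing $h$ by way of $j$ is exactly the term for $j$ in (\ref{cover}). Together, the first and second hops thus carry at least $D(h)$ across every $h$.

Now reduce the flow on the second hops, one hop at a time, as far as this property allows. Call $h$ \emph{tight} if exactly $D(h)$ then crosses it. Every surviving second hop crosses a tight position, and by Step 3 the second hops carry at most $2\theta$ across any tight position. Those that start at a member $v$ all cross the first tight position $h\ge v$. Those that end at $v$ all cross the last tight position $h<v$. So, counting the first hops too, at most $3\theta$ starts and at most $3\theta$ ends at each member. The resulting flow $g$ respects $w_0$ and $r_0$. It has $O(k)$ arcs, each of which is a first hop, an item of $F$, or a residual arc leaving a sink.

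\emph{Step 5: moving points downwards.}
Let $d'(v)=d(v)-\partial g(v)$. Then $|d'(v)|\le4\theta$, and $d'$ is non-zero at $O(k)$ members. Also $\sum_{v\le h}d'(v)\le0$ for every $h$, because this sum is $D(h)$ minus the amount crossing $h$.

Scanning upwards, we can therefore match each positive amount $d'(u)$ with unused negative amounts at members $v<u$. We let each match exhaust one of its two amounts, so there are $O(k)$ matches. Send each matched amount from $u$ to $v$ along a path of length at most two in $H$.

A path of this kind that uses the arc $(x,y)$ starts at $x$ or ends at $y$. These paths thus put at most $8\theta$ on the arc, and $g$ puts at most $3\theta$ on it. The total is at most $11\theta=n/2\le w_0(x,y)$. The added flow has net outflow at least $d'(v)$ at each member $v$ and avoids the sinks. Adding it to $g$ gives a completion with $O(k)$ arcs.\qed
\end{proof}

\begin{theorem}\label{constant}
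There is an absolute constant $\gamma$ with the following property. Under $S_n$, if a successful manipulation exists, then one that throws at most $\gamma\cdot\OPT$ games can be found in time polynomial in $m$ and $\log n$.
\end{theorem}

\begin{proof}
Undoing a game thrown by $p$ raises its score and lowers that of its opponent. So we may remove $p$ from the coalition. We try every $k\le m^2$ as the value of $\OPT$ and keep the best manipulation found.

Let $G$ consist of the $k$ members $u$ with the largest $w(u,p)$, or of all members if there are fewer than $k$. Put $s=\score(p)+\sum_{u\in G}w(u,p)$. If a manipulation leaves all teams other than $p$ with at most $s$ points, then it becomes successful when the members of $G$ also give all their points against $p$ to $p$. This takes at most $k$ more games.

We build a transfer network. Each member $v$ has supply $\max(0,\score(v)-s)$. Each non-member $j\ne p$ is a sink with room $s-\score(j)$, and $p$ is a sink with room $cn$. Each member $v$ with $\score(v)<s$ also gets a private sink, whose room and single incoming arc both have capacity $s-\score(v)$. We skip $k$ if some room is negative or there is no valid flow. When the private arcs are ignored, an integral valid flow is a manipulation that leaves all teams other than $p$ with at most $s$ points.

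Suppose $k=\OPT$. In an optimal manipulation, $p$ ends with at most $s$ points, and hence so does every team. Send the net gain of each member who gains points to its private sink. At most $k$ members gain points, so we get a valid flow with at most $2k$ arcs. Lemma~\ref{route} finds an integral valid flow with $O(k)$ arcs, and this gives a successful manipulation with $O(k)$ games.\qed
\end{proof}

\section{Conclusions and Open Problems}

Unless P${}={}$NP, win-loss scoring is the only symmetric, strictly competitive model under which a coalition can minimize its thrown games in polynomial time. For each fixed $S_n$ with $n\ge2$, and under the same assumption, the best additive error possible in polynomial time lies between $\varepsilon c$ and $2c$, and the best ratio lies between $1+\varepsilon$ and $\gamma$. None of these constants depends on $n$.

The exact constants remain open, even for chess scoring. A combinatorial algorithm with a small ratio for all $n$ would be of particular interest. We also do not know whether an additive error of $O(c)$ is possible in time polynomial in $m$ and $\log n$, or whether the problem for chess scoring is fixed-parameter tractable in the number of games thrown.

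\end{document}
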